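# Exact Rényi Privacy and Sharp Privacy Curves for the Generalized Gaussian Mechanism in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The Generalized Gaussian (GG) mechanism perturbs each coordinate of a query with independent noise of density proportional to $e^{-|x|^\beta/\sigma}$. Rinberg et al. showed that, for each $\delta>0$, it satisfies $(\epsilon,\delta)$-differential privacy for some finite $\epsilon$. Finding the optimal guarantee requires locating the worst shift in an $\ell_\beta$ ball.

For every $\beta>1$, noise level and dimension, we determine the Rényi privacy of the mechanism exactly, at every order. The worst shift has at most two nonzero magnitudes and is found by a maximization in one real variable. We also determine the optimal $\delta$, for every $\epsilon\ge0$, within a factor depending only on $\beta$. Consequences include matching bounds on the noise needed under adaptive composition and an accountant for private gradient descent that covers $\beta>2$. For $1<\beta<2$, we show that scalar accounting can understate $\delta$ by a power, and we identify the exponent.

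## 1 Introduction

Private machine learning relies on noise whose privacy cost can be computed. For Laplace and Gaussian noise the computation reduces to one dimension, however many parameters the model has. Both belong to the Generalized Gaussian family $\mathcal N_\beta(0,\sigma)$, with density
$$p(x)\propto e^{-|x|^\beta/\sigma}.$$
To compare other shapes $\beta$ with these two, one needs equally precise guarantees for the whole family.

Rinberg, Shumailov, Singhal, Cummings and Papernot [17] study this family under $\ell_\beta$ sensitivity. Their Theorem 1 shows that a finite $\epsilon$ exists for each $\beta\ge1$, $\sigma>0$ and $\delta>0$, but gives no value for it. For numerical work, they argue that the worst shift lies on a coordinate axis when $\beta\le2$ and on a diagonal when $\beta>2$. They leave accounting for gradient descent with $\beta>2$ open.

We replace the existence statement by an exact Rényi guarantee and a two-sided estimate of the entire privacy curve. Neither the axis nor the diagonal is always worst. The correct answer follows from one structural fact: the scalar Rényi divergence, as a function of the $\beta$-th power of the shift, has exactly one inflection point.

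### 1.1 Related Work

Liu [14] introduced the GG mechanism with $\ell_\beta$ sensitivity and gave sufficient conditions for privacy. Ganesh and Zhao [10] obtained closed-form sufficient noise levels for counting queries. Their bounds track the dependence on $\beta$, which our constants do not.

Vinterbo [18] gave an exact condition for scalar symmetric log-concave noise. An update to that paper states that its extension to vectors is invalid. The reduction to one dimension does hold for $\beta=1$ [2] and $\beta=2$ [4].

The closest recent work is by Zhang, Ould Haye and Zhao [19]. They bound sensitivity coordinate by coordinate, so that the worst shift is the corner of a box, and evaluate that shift by Monte Carlo. They observe that shifts of equal norm can have different privacy costs. For $\epsilon\le1$, their closed-form sufficient scale has order $(\Delta/\epsilon)(d+\log(1/\delta))^{1-1/\beta}$, where $\Delta$ is the $\ell_\beta$ norm of the shift. Theorem 5 below gives the optimal order over the ball.

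Several of our tools are classical. The sign-change arguments follow ideas of Ibragimov [12] and Karlin [13]. Dividing a budget among identical S-shaped returns was studied by Ginsberg [11] and Bobtcheff et al. [5]. Sharp tail estimates by exponential tilting go back to Bahadur and Rao [3] and underlie the saddle-point accountant of Alghamdi et al. [1]. The new ingredients are the inflection property and estimates that hold uniformly over all GG shifts.

### 1.2 Our Contributions

1. **Exact Rényi privacy.** Theorem 2 gives the optimal guarantee for all orders, noise levels and dimensions.
2. **Sharp privacy curves.** Theorem 3 gives an explicit valid $\delta$ for each $\epsilon$, and determines the optimal $\delta$ up to a constant factor.
3. **The effect of dimension.** Corollary 4 gives the exact asymptotic error of scalar accounting for $1<\beta<2$.
4. **Composition and learning.** Theorem 5 gives the optimal order of noise for adaptive queries. Theorem 6 gives an accountant for $\beta$-DP-SGD that is exact at integer orders when $\beta>2$ and the dimension is large.

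## 2 Preliminaries

Throughout, $\beta>1$, $k=\beta-1$, $\gamma=1/k$ and $x^{\langle k\rangle}=\operatorname{sgn}(x)|x|^k$. The letters $c,C$ denote positive constants that depend only on $\beta$ and may change between uses. We write $A\asymp B$ for $cB\le A\le CB$.

### 2.1 Differential Privacy

**Definition 1** ([7, 8]). A mechanism $\mathcal M$ is $(\epsilon,\delta)$-differentially private (DP) if
$$\Pr[\mathcal M(D)\in E]\le e^\epsilon\Pr[\mathcal M(D')\in E]+\delta$$
for all events $E$ and all neighboring datasets $D,D'$.

For output laws $P,Q$, the *privacy loss* is $Y=\log(dP/dQ)$, evaluated at a draw from $P$. The least $\delta$ valid for this ordered pair is $\mathbb E(1-e^{\epsilon-Y})_+$.

### 2.2 Rényi Differential Privacy

**Definition 2** ([15]). For $\alpha=1+\lambda>1$, let $D_\alpha(P\|Q)=\lambda^{-1}\log\mathbb Ee^{\lambda Y}$. A mechanism is $(\alpha,R)$-RDP if this divergence is at most $R$ for all neighboring inputs.

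At a fixed order, RDP parameters add under adaptive composition. Moreover, $(1+\lambda,R)$-RDP implies $(\epsilon,e^{\lambda(R-\epsilon)})$-DP [15].

## 3 Generalized Gaussian Mechanism and Optimal Privacy Guarantees

We first compute the Rényi guarantee, then the privacy curve, and then the effect of dimension.

### 3.1 Generalized Gaussian Mechanism

Let $f$ take values in $\mathbb R^d$, with $\|f(D)-f(D')\|_\beta\le\Delta$ for neighboring datasets. The mechanism $GG_{\beta,\sigma}(f,D)$ adds an independent $\mathcal N_\beta(0,\sigma)$ variable to each coordinate of $f(D)$. Any scaling of the noise by the sensitivity is absorbed into $\sigma$. Put
$$U=\Delta^\beta/\sigma>0,\qquad \mathcal S=\Big\{\mathbf u\in[0,\infty)^d:\sum_iu_i\le U\Big\}.$$
A shift $\mu=f(D)-f(D')$ corresponds to $u_i=|\mu_i|^\beta/\sigma$, and every point of $\mathcal S$ arises from some query. By reflection, neither the signs of the $\mu_i$ nor the order of $D,D'$ matters.

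Let $X,X_1,\dots,X_d$ be independent $\mathcal N_\beta(0,1)$ variables, and define
$$\ell_m(x)=|x+m|^\beta-|x|^\beta,\qquad g_\lambda(u)=\log\mathbb E\exp\big(\lambda\,\ell_{u^{1/\beta}}(X)\big).$$
The privacy loss of $\mathbf u$ is $Y_{\mathbf u}=\sum_i\ell_{u_i^{1/\beta}}(X_i)$. Its cumulant generating function and privacy curve are
$$K_{\mathbf u}(\lambda)=\sum_ig_\lambda(u_i),\qquad \delta_{\mathbf u}(\epsilon)=\mathbb E(1-e^{\epsilon-Y_{\mathbf u}})_+.$$
Set
$$\Psi(\lambda)=\max_{\mathbf u\in\mathcal S}K_{\mathbf u}(\lambda),\qquad \delta_d(\epsilon)=\sup_{\mathbf u\in\mathcal S}\delta_{\mathbf u}(\epsilon).$$
The best guarantees valid for all queries of sensitivity $\Delta$ are thus $(1+\lambda,\Psi(\lambda)/\lambda)$-RDP and $(\epsilon,\delta_d(\epsilon))$-DP. For $\beta=2$ we have $g_\lambda(u)=\lambda(1+\lambda)u$, and all directions are equivalent. Other shapes are described by the following lemma.

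**Lemma 1 (One inflection point).** *Let $\beta\ne2$ and $\lambda>0$. On $(0,\infty)$, the function $g_\lambda$ is smooth and $g_\lambda'>0$. There is $u_0>0$ such that $(2-\beta)g_\lambda''$ is positive on $(0,u_0)$ and negative on $(u_0,\infty)$. The limit $g_\lambda'(0+)$ is $0$ if $\beta<2$ and $\infty$ if $\beta>2$, and*
$$g_\lambda'(\infty)=\nu_\lambda:=\big(\lambda^{-\gamma}-(1+\lambda)^{-\gamma}\big)^{-k}.$$

We define a threshold $u_*=u_*(\lambda)$. For $\beta<2$, it is the unique maximizer of $g_\lambda(u)/u$. For $\beta>2$, it is the unique solution of $g_\lambda'(u)=\nu_\lambda$. Appendix A.2 justifies both definitions.

**Theorem 2 (Exact Rényi privacy).** *Let $\beta\ne2$, $\lambda>0$ and $d\ge1$. Set*
$$j=\begin{cases}\min\{d-1,\lfloor U/u_*\rfloor\},&1<\beta<2,\\ d-1,&\beta>2.\end{cases}$$
*The optimal RDP parameter of $GG_{\beta,\sigma}$ at order $1+\lambda$ is $\Psi(\lambda)/\lambda$, where*
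$$\Psi(\lambda)=\max_{0\le a\le U}\left\{g_\lambda(a)+j\,g_\lambda\Big(\frac{U-a}{j}\Big)\right\}.\tag{1}$$
*For $j=0$, the right side means $g_\lambda(U)$. In addition:*

- *If $\beta<2$, then $\Psi(\lambda)=g_\lambda(U)$ for $U\le u_*$, and $\Psi(\lambda)=d\,g_\lambda(U/d)$ for $U\ge du_*$.*
- *If $\beta>2$, then $\Psi(\lambda)=d\,g_\lambda(U/d)$ for $U\le du_*$.*

Formula (1) uses only scalar integrals, whatever the value of $d$. To prove Lemma 1, we write $g_\lambda'$ as an exponentially weighted average of chord slopes of $|x|^\beta$, and show that these slopes are unimodal. The optimality conditions then force all but one of the nonzero coordinates to agree. Appendix A gives both proofs.

### 3.2 Privacy Accounting for GG Mechanisms

Call $\mathbf u$ *two-level* if it has one coordinate $a$, a further $j\le d-1$ coordinates equal to $b$, and zeros elsewhere, with $a+jb=U$. Define
$$B_{\mathbf u}(\epsilon)=\inf_{\lambda\ge0}\frac{e^{K_{\mathbf u}(\lambda)-\lambda\epsilon}}{1+\lambda},\qquad B(\epsilon)=\max_{\mathbf u\text{ two-level}}B_{\mathbf u}(\epsilon),$$
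and let
$$\Theta_\epsilon(x)=\frac{x}{\sqrt{\log\big(e+\min\{1,\epsilon\}/x\big)}},$$
which is increasing in $x>0$. For a two-level vector, $K_{\mathbf u}(\lambda)=g_\lambda(a)+jg_\lambda(b)$. So $B$ also requires only scalar integrals.

**Theorem 3 (Sharp privacy curve).** *For all $\beta>1$, $\sigma,\Delta>0$, $d\ge1$ and $\epsilon\ge0$, the mechanism $GG_{\beta,\sigma}$ is $(\epsilon,B(\epsilon))$-DP. Its optimal privacy curve satisfies*
$$c\,\Theta_\epsilon(B(\epsilon))\le\delta_d(\epsilon)\le C\,\Theta_\epsilon(B(\epsilon)),$$
*where $c,C$ depend only on $\beta$. For $\beta>2$, the maximum defining $B$ may be restricted to $j=d-1$.*

The constants multiply $\delta$ itself. By comparison, a constant factor in the noise scale typically changes $\log(1/\delta)$ by a constant factor.

The inequality $\delta_{\mathbf u}\le B_{\mathbf u}$ is a form of a known RDP conversion [6]. Appendix B shows that $\delta_{\mathbf u}\asymp\Theta_\epsilon(B_{\mathbf u})$ for every nonzero shift, and that a two-level vector maximizes $B_{\mathbf u}$ over all of $\mathcal S$.

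### 3.3 Dependence on Dimension

For $1<\beta<2$, define
$$\Lambda(t)=\log\mathbb E e^{\beta tX^{\langle k\rangle}},\qquad \kappa=\sup_{t>0}\frac{\Lambda(t)}{k^kt^\beta}.$$

**Corollary 4.** *Let $1<\beta<2$ and fix $U$. Then $1<\kappa<\infty$ and, as $\epsilon\to\infty$,*
$$\log\delta_1(\epsilon)\sim-U^{-\gamma}(\epsilon/\beta)^{1+\gamma},\qquad \sup_{d\ge1}\delta_d(\epsilon)=\delta_1(\epsilon)^{\kappa^{-\gamma}+o(1)}.$$

Thus a dimension-free guarantee exists in this range, but it is strictly weaker than the scalar one. In particular, the reduction to one dimension in [17, Appendix B.2] fails for every $1<\beta<2$. The proof is in Appendix C.1.

## 4 GG Mechanism under Composition

Consider $T$ adaptively chosen queries, each of dimension $d$ and sensitivity at most $\Delta$. Their optimal RDP parameter is exactly $T\Psi(\lambda)/\lambda$, since repeating a worst query attains the composition bound. The next theorem gives the required noise in closed form.

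**Theorem 5 (Noise calibration).** *There is $\delta_0>0$, depending only on $\beta$, with the following property. Let $0<\delta\le\delta_0$, $L=\log(1/\delta)$ and $\sqrt\delta\le\epsilon\le L/4$. Put*
$$s_*=\frac\Delta\epsilon\cdot\begin{cases}\min\{\sqrt{TL},\ T^{1/\beta}L^{1-1/\beta}\},&1<\beta\le2,\\[2pt] d^{1/2-1/\beta}\sqrt{TL}+T^{1/\beta}L^{1-1/\beta},&\beta>2.\end{cases}$$
*If $\sigma^{1/\beta}\ge Cs_*$, every such composition is $(\epsilon,\delta)$-DP. If $\sigma^{1/\beta}\le cs_*$, some nonadaptive composition is not.*

The lower bound treats $T$ repetitions as a single shift in dimension $Td$. See Appendix C.2.

## 5 GG Mechanism for Differentially Private Stochastic Gradient Descent

Each step of $\beta$-DP-SGD [17] includes every record independently with probability $q$. It clips the sampled gradients to $\ell_\beta$ norm $\Delta$, adds $\mathcal N_\beta(0,\sigma)$ noise to each coordinate of their sum, and updates the model. We take $q$ and the step normalization to be public. Neighboring datasets differ by adding or removing a record. Set $\Psi(-1)=\Psi(0)=0$.

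**Theorem 6.** *Let $\beta\ne2$ and let $\alpha\ge2$ be an integer. The sequence of $T$ iterates of $\beta$-DP-SGD is $(\alpha,R)$-RDP with*
$$R=\frac{T}{\alpha-1}\log\sum_{i=0}^\alpha\binom\alpha i(1-q)^{\alpha-i}q^i\,e^{\Psi(i-1)},$$
*where $\Psi$ is given by (1). This value is attained by some loss and pair of neighboring datasets if $\beta>2$ and $d\ge C\alpha^\beta U$, or if $\beta<2$ and $\alpha^\beta U\le c$.*

For any fixed $\beta>2$, noise level and integer order, the accountant is therefore exact for all sufficiently large models. It never samples a $d$-dimensional vector, which was the computational obstacle in [17]. The proof is in Appendix C.3.

## 6 Conclusion

Two-level shifts determine the Rényi privacy of the GG mechanism exactly, and its privacy curve up to a constant factor. Both can therefore be computed from scalar integrals in any dimension.

Some limits remain. The constants $c,C$ come from compactness and are not numerical, although formula (1), the guarantee $B(\epsilon)$ and the bound in Theorem 6 contain no unspecified constants. The constant-factor estimate of $\delta$ concerns a single release without subsampling. We do not know whether two-level shifts maximize $\delta_{\mathbf u}(\epsilon)$ exactly.

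## A Exact Rényi Privacy

In this appendix we fix $\beta\ne2$ and $\lambda>0$, and write $g=g_\lambda$, $\nu=\nu_\lambda$ and $\rho=(1+\lambda)/\lambda$.

### A.1 Proof of Lemma 1

**Step 1: the derivative as an average.** Let $h(y)=\lambda|y+1|^\beta-(1+\lambda)|y|^\beta$ and $Z=\int e^{-|x|^\beta}dx$. Substituting $x=my$, with $m=u^{1/\beta}$, gives
$$e^{g(u)}=\frac{u^{1/\beta}}Z\int e^{uh(y)}dy.\tag{2}$$
The derivative $h'(y)$ has the sign of $y+1-\rho^\gamma y$. So $h$ increases strictly up to $y_*=1/(\rho^\gamma-1)$ and then decreases strictly. Direct calculation gives $h(y_*)=(1+\lambda)y_*^k=\nu$ and $h''(y_*)<0$. Also $h(y)\sim-|y|^\beta$ at infinity, so $g$ is smooth on $(0,\infty)$.

We may also write $Ze^{g(u)}=\int\exp(\lambda|x|^\beta-(1+\lambda)|x-m|^\beta)\,dx$. Differentiate in $m$, use $du=\beta m^kdm$, and substitute $x-m=my$. This yields
$$g'(u)=(1+\lambda)\frac{\int y^{\langle k\rangle}e^{uh(y)}dy}{\int e^{uh(y)}dy}.$$
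For $t>0$, write $\{h\ge\nu-t\}=[y_-(t),y_+(t)]$ and $w=y_+-y_-$. Since $e^{u(h-\nu)}=u\int_{\nu-h}^\infty e^{-ut}dt$, Fubini's theorem gives
$$g'(u)=\frac{\int_0^\infty J(t)w(t)e^{-ut}dt}{\int_0^\infty w(t)e^{-ut}dt},\qquad J=(1+\lambda)\frac{|y_+|^\beta-|y_-|^\beta}{\beta w}.\tag{3}$$
Both $w$ and $J$ are continuous and grow at most polynomially, and $J(0+)=\nu$.

**Step 2: parametrizing the chords.** Let $A(z)=|z+1|^\beta-|z-1|^\beta$. This is an odd $C^1$ bijection of $\mathbb R$ with $A'>0$. Denote its inverse by $\zeta$.

Put $r=2/w$ and $z=(y_++y_-)/w$, so that $y_\pm=(z\pm1)/r$. The equation $h(y_+)=h(y_-)$ becomes $A(z+r)=\rho A(z)$. Hence
$$s:=A(z)>0,\qquad r=\zeta(\rho s)-\zeta(s).$$
Conversely, each $s>0$ determines $z$ and $r$, and so two distinct points at which $h$ agrees. Thus $t\mapsto s$ is a continuous bijection of $(0,\infty)$. It is decreasing, because $r\to\infty$ as $t\to0$.

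In terms of $s$,
$$J=\frac{1+\lambda}{2\beta}\,s\,r^{-k}=\frac{1+\lambda}{2\beta}M(s)^{-k},\qquad M(s)=s^{-\gamma}\big(\zeta(\rho s)-\zeta(s)\big).\tag{4}$$
In particular $J>0$, so $g'>0$. As $s\to0$, $J$ is asymptotic to a positive multiple of $s^{1-k}$. So $J(\infty)$ is $0$ for $\beta<2$ and $\infty$ for $\beta>2$.

**Step 3: $(2-\beta)J$ strictly increases and then strictly decreases.** Define $\varphi(s)=s^{1-\gamma}\zeta'(s)$, so that $\varphi(A(z))=\gamma/(A^\gamma)'(z)$. For $z>0$ with $z\ne1$, the sign of $(A^\gamma)''$ is that of $kAA''+(1-k)(A')^2$.

Put $p=z+1$ and $|z-1|=pe^{-\theta}$. With the upper sign for $z<1$ and the lower sign for $z>1$,
$$A=p^\beta(1-e^{-\beta\theta}),\quad A'=\beta p^k(1\pm e^{-k\theta}),\quad A''=\beta kp^{k-1}(1-e^{-(k-1)\theta}).$$
Expanding,
$$kAA''+(1-k)(A')^2=2\beta p^{2k}e^{-k\theta}(1-k^2)\big(\omega(\theta)\pm1\big),\qquad \omega(\theta)=\frac{\cosh k\theta-k^2\cosh\theta}{1-k^2}.$$
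We have $\omega(0)=1$ and $\omega(\infty)=-\infty$. For $\theta>0$,
$$\omega'(\theta)=\frac{k(\sinh k\theta-k\sinh\theta)}{1-k^2}<0,$$
because $\sinh(x)/x$ is increasing.

For $z>1$, the factor $\omega-1$ is negative. As $z$ runs from $0$ to $1$, $\theta$ runs from $0$ to $\infty$, so $\omega+1$ changes sign once, from positive to negative. Since $1-k^2$ has the sign of $2-\beta$, there is $s_0>0$ such that $(2-\beta)\varphi'$ is negative on $(0,s_0)$ and positive on $(s_0,\infty)\setminus\{A(1)\}$.

The function $\varphi$ is locally absolutely continuous, since $A''$ is locally integrable. Differentiating $M(s)=s^{-\gamma}\int_s^{\rho s}\varphi(x)x^{\gamma-1}dx$ and integrating by parts gives
$$(2-\beta)s^{\gamma+1}M'(s)=\int_s^{\rho s}(2-\beta)\varphi'(x)x^\gamma dx.$$
The right side is negative for $s\le s_0/\rho$, positive for $s\ge s_0$, and strictly increasing in between. It therefore changes sign exactly once. By (4), $(2-\beta)J$ strictly increases and then strictly decreases in $s$. The same holds in $t$, since the reparametrization is monotone.

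**Step 4: passing from $J$ to $g'$.** Let $\langle\cdot\rangle$ denote the average against the weight $w(t)e^{-ut}$, and put $\tilde J=(2-\beta)(J-\langle J\rangle)$. Differentiating (3),
$$(2-\beta)g''(u)=-\langle\tilde J\,t\rangle,\qquad (2-\beta)g'''(u)=\big\langle\tilde J\,(t-\langle t\rangle)^2\big\rangle.$$
Suppose $g''(u)=0$. Then $\tilde J$ is orthogonal to all affine functions of $t$. By Step 3, $\tilde J$ is positive on an interval $(t_1,t_2)$ and negative outside its closure. We must have $t_2<\infty$, since otherwise $\langle\tilde J\,(t-t_1)\rangle>0$. Consequently
$$(2-\beta)g'''(u)=\big\langle\tilde J\,(t-t_1)(t-t_2)\big\rangle<0.$$
Every zero of $(2-\beta)g''$ is thus a strict downward crossing, so there is at most one.

As $u\to0$ the normalized weight escapes to infinity, and as $u\to\infty$ it concentrates at $0$. Hence $g'(0+)=J(\infty)$ and $g'(\infty)=\nu$, as claimed.

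By Step 3, $(2-\beta)(J-\nu)>0$ on some interval $(0,t_0)$. For large $u$, this interval dominates the remainder of the integral of $(J-\nu)we^{-ut}$, which is $O(e^{-ut_0})$. So, for large $u$,
$$(2-\beta)g'(u)>(2-\beta)g'(\infty)>(2-\beta)g'(0+).$$
Therefore $g'$ is not monotone, and $g''$ has a zero. ∎

### A.2 Proof of Theorem 2

**The threshold.** For $\beta>2$, Lemma 1 says that $g'$ falls from $\infty$ on $(0,u_0)$ and then rises toward $\nu$. So $u_*$ is well defined, $u_*<u_0$, and $g'<\nu$ on $(u_*,\infty)$.

For $\beta<2$, Laplace's method in (2) gives $g(u)=\nu u+(1/\beta-1/2)\log u+O(1)$ as $u\to\infty$. Thus $g(u)/u$ tends to $0$ at $0$, and to $\nu$ from above at infinity. It therefore attains a maximum, which exceeds $\nu$. The function $ug'-g$ starts at $0$, increases on $(0,u_0)$ and decreases afterwards. So the maximizer $u_*$ is unique, $u_*>u_0$, and $g(u)/u$ increases before $u_*$ and decreases after it.

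**The form of a maximizer.** Let $\mathbf u$ maximize $\sum_ig(u_i)$ on $\mathcal S$. Then $\sum_iu_i=U$, and $g'$ takes the same value at all positive coordinates. By Lemma 1, these coordinates take at most one value in the closed interval of concavity and at most one in the open interval of convexity. The latter value occurs at most once, since replacing $(a,a)$ by $(a+\theta,a-\theta)$ would increase the sum. Hence $\mathbf u$ is two-level. It remains to identify $j$.

**The case $\beta>2$.** No coordinate is zero, because $g'(0+)=\infty$. This proves (1). If $U/d\le u_*$, the tangent to $g$ at $U/d$ lies above $g$ on $[0,u_0]$ by concavity. It stays above $g$ afterwards, since its slope is at least $\nu$. Summing the tangent inequality gives $\Psi(\lambda)=d\,g(U/d)$.

**The case $\beta<2$.** If $U\le u_*$, then $g(u_i)\le u_ig(U)/U$, so $\Psi(\lambda)=g(U)$.

If $U\ge du_*$, the tangent at $U/d$ lies above $g$ on $[u_0,\infty)$. It also lies above $g$ at $0$, because $ug'-g\le0$ at $U/d$. By convexity it lies above $g$ on $[0,u_0]$ too. So $\Psi(\lambda)=d\,g(U/d)$.

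Now let $u_*<U<du_*$, so that $j=\lfloor U/u_*\rfloor$. Put $\chi(u)=ug(u_*)/u_*-g(u)$. This function is nonnegative, vanishes only at $0$ and $u_*$, and is strictly convex on $[u_0,\infty)$. We must minimize $\sum_i\chi(u_i)$ subject to $\sum_iu_i=U$. If $U=ju_*$, then $j$ copies of $u_*$ are optimal, so assume $ju_*<U<(j+1)u_*$.

A minimizer consists of $n\ge1$ copies of some $b\ge u_0$ and a remainder $a\in[0,u_0)$, where $a=0$ means that the remainder is absent.

- Suppose $n\ge j+1$ and $(n,a)\ne(j+1,0)$. Then $b<U/(j+1)<u_*$. Since $\chi$ decreases on $[u_0,u_*]$, using $j+1$ equal coordinates is strictly better.
- Suppose $n<j$. Then $b'=U/(n+1)$ lies in $(u_*,b)$, and $(n+1)(b'-u_*)<n(b-u_*)$. Since $\chi(x)/(x-u_*)$ increases for $x>u_*$, we get $(n+1)\chi(b')<n\chi(b)$. This is again a strict improvement.

So either $n=j$, or $n=j+1$ and $a=0$. Both vectors appear in (1). ∎

## B The Privacy Curve

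### B.1 One Coordinate under Exponential Tilting

For $m>0$, write $\psi(\lambda)=\log\mathbb Ee^{\lambda\ell_m(X)}$. Let $\mathbb E_\lambda$ denote expectation after reweighting by $e^{\lambda\ell_m(X)-\psi(\lambda)}$. Put
$$v=\lambda^2\psi''(\lambda),\qquad \xi=\frac{\ell_m(X)-\psi'(\lambda)}{\sqrt{\psi''(\lambda)}}.$$
Under the tilted law, $\xi$ has mean $0$ and variance $1$.

**Lemma 7.** *The following hold uniformly over $\lambda\ge0$ and $m>0$.*

(a) *$\mathbb E_\lambda\xi^4\le C$.*

(b) *$\lambda\psi'(\lambda)-\psi(\lambda)\asymp v$. If $\lambda\ge1$, then also $\lambda\psi'(\lambda)\le Cv$.*

(c) *$|\mathbb E_\lambda e^{is\xi}|\le(1+cs^2)^{-1}$ for $|s|\le2\pi\sqrt v$.*

(d) *The tilted law of $\xi$ converges to the standard normal along every sequence with $v\to\infty$.*

(e) *For $\lambda\ge1$ and $t=\lambda m$, we have $\psi(\lambda)\asymp t^2(1+t)^{\beta-2}$. Moreover, $\psi(\lambda)/(\nu_\lambda m^\beta)\to1$ as $t\to\infty$, uniformly in $\lambda\ge1$.*

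*Proof.* For $x\in\mathbb R$ and $m>0$,
$$(x+m)^{\langle k\rangle}-x^{\langle k\rangle}\asymp m(|x|+m)^{k-1}.\tag{5}$$
Indeed, by homogeneity we may take $m=1$. The ratio of the two sides is then positive and continuous, and it tends to $k$ at $\pm\infty$.

Define
$$\bar\ell_m(x)=\frac{\ell_m(x)-m^\beta}{m(1+m)^{k-1}},\qquad \tau=\lambda m(1+m)^{k-1}.$$
The ratio $(|x|+m)/(1+m)$ lies between $1$ and $|x|$. So (5) gives
$$0<\bar\ell_m'(x)\le C\max\{1,|x|^{k-1}\},\qquad |\bar\ell_m(x)|\le C(|x|+|x|^k).\tag{6}$$
By dominated convergence, the family $\bar\ell_m$ extends continuously to $m\in[0,\infty]$, locally uniformly in $x$. The endpoint functions are $\bar\ell_0(x)=\beta x^{\langle k\rangle}$ and $\bar\ell_\infty(x)=\beta x$. On $[1/2,3/2]$, this continuity also holds for every derivative in $x$.

We prove the claims for $\tau\le\tau_0$, where $\tau_0$ is any fixed number, and then for all sufficiently large $\tau$. When $\lambda\ge1$ we have $m\le t$, so $\tau$ is bounded exactly when $t$ is, and then $\tau\asymp t$.

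**Bounded $\tau$.** For $|\lambda'|\le\lambda$, the density tilted by $\lambda'$ is proportional to $\exp(\tau'\bar\ell_m(x)-|x|^\beta)$, with $|\tau'|\le\tau_0$. The pair $(\tau',m)$ ranges over the compact set $[-\tau_0,\tau_0]\times[0,\infty]$. By (6), and because $\max\{1,k\}<\beta$, the moments and characteristic function of $\bar\ell_m(X)$ are continuous on this set.

Each of these laws has no atoms, since $\bar\ell_m$ is strictly increasing. So the variances are bounded above and away from zero, and the characteristic functions have modulus below $1$ away from the origin. This proves (a). Part (c) follows from (a) and Taylor's theorem for small $s$, and from compactness on the remaining bounded range.

The variance bound says that $\psi''(\lambda')\asymp m^2(1+m)^{2k-2}$ for $|\lambda'|\le\lambda$. Hence $v\asymp\tau^2$ and
$$\lambda\psi'(\lambda)-\psi(\lambda)=\int_0^\lambda x\psi''(x)\,dx\asymp\tau^2.$$
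Since $\psi(-1)=\psi(0)=0$, the derivative $\psi'$ vanishes somewhere in $(-1,0)$. For $\lambda\ge1$, integrating $\psi''$ therefore gives
$$c\tau^2\le\psi(\lambda)\le\lambda\psi'(\lambda)\le\lambda\int_{-1}^\lambda\psi''\le C\tau^2.$$
This proves (b) and (e) in this range. Part (d) does not arise, since $v$ is bounded.

**Large $\tau$.** Define $\eta>0$ by $\lambda((1+\eta)^k-1)=1$. Put $x_*=m/\eta$ and $n=x_*^\beta$. By (5), $\lambda\eta(1+\eta)^{k-1}\asymp1$. Hence
$$\tau\asymp x_*\Big(\frac{1+\eta x_*}{1+\eta}\Big)^{k-1}\le\max\{x_*,x_*^k\},$$
so $n\to\infty$ as $\tau\to\infty$. Set
$$F_\eta(y)=\beta\,\frac{\bar\ell_\eta(y)-\bar\ell_\eta(1)}{\bar\ell_\eta'(1)},\qquad H_\eta(y)=|y|^\beta-1-F_\eta(y).$$
Then $\lambda\ell_m(x_*y)=n\lambda\ell_\eta(1)+nF_\eta(y)$, and the tilted density of $y=X/x_*$ is proportional to $e^{-nH_\eta(y)}$.

These functions extend continuously to $\eta\in[0,\infty]$. Each $H_\eta$ decreases strictly to $H_\eta(1)=0$ and then increases strictly. For $0<\eta<\infty$, this is the sign computation in Step 1 of Appendix A.1, which also holds for $\beta=2$. At the endpoints,
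$$H_0'(y)=\beta|y|^{k-1}(y-1),\qquad H_\infty'(y)=\beta(y^{\langle k\rangle}-1).$$
Furthermore,
$$F_\eta'(1)=\beta,\qquad H_\eta''(1)=\frac{\beta k\,\eta(1+\eta)^{k-1}}{(1+\eta)^k-1}\asymp1.$$
Compactness in $\eta$ and (6) now give
$$H_\eta(y)\ge c\min\{|y-1|^2,|y-1|\},\qquad |F_\eta(y)|\le C(|y-1|+|y-1|^\beta).$$

Apply dominated convergence in the variable $\sqrt n(y-1)$. Along any sequence with $n\to\infty$ and $\eta$ convergent, the variable $z=\sqrt nF_\eta(y)$ converges, in law and in all moments, to a centered normal of variance $\lim\beta^2/H_\eta''(1)$. Every sequence has a subsequence on which $\eta$ converges. This proves (a), (d) and $v\asymp n$.

The same integral gives
$$\psi(\lambda)=n\lambda\ell_\eta(1)-n+O(\log n),\qquad \lambda\psi'(\lambda)=n\lambda\ell_\eta(1)+O(\sqrt n).$$
The main term of $\psi(\lambda)$ equals $\max_x(\lambda\ell_m(x)-|x|^\beta)=\nu_\lambda m^\beta$. For $\lambda\ge1$ we have $\eta\asymp1/\lambda$, $\lambda\ell_\eta(1)\le C$, $\nu_\lambda\asymp\lambda^\beta$ and $n\asymp t^\beta$. Parts (b) and (e) follow.

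For (c), multiply the density of $y$ by a fixed smooth cutoff that is supported in $(1/2,3/2)$ and equals $1$ near $1$. This removes mass at most $Ce^{-cn}$. On the support we have $F_\eta'\asymp1$. So the remaining part of the law of $z$ has density
$$p(z)=a(z/\sqrt n)\exp\big(-nb(z/\sqrt n)\big),\qquad b=H_\eta\circ F_\eta^{-1}.$$
Here $a$ is smooth and compactly supported. On its support, $a$, $b$ and their first two derivatives are uniformly bounded, with $b(x)\ge cx^2$ and $|b'(x)|\le C|x|$. Hence $|p''(z)|\le C(1+z^2)e^{-cz^2}$.

The variance of $z$ is of order $1$, so two integrations by parts give
$$|\mathbb E_\lambda e^{is\xi}|\le Cs^{-2}+Ce^{-cn}\le Cs^{-2}\qquad(0<|s|\le2\pi\sqrt v).$$
This proves (c) when $|s|$ exceeds a large constant. For small $|s|$, use (a). On the compact range in between, use the uniform convergence of characteristic functions implied by (d). ∎

### B.2 The Privacy Curve of a Fixed Shift

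**Proposition 8.** *For every nonzero $\mathbf u\in[0,\infty)^d$, in any dimension, and every $\epsilon\ge0$,*
$$\delta_{\mathbf u}(\epsilon)\le B_{\mathbf u}(\epsilon),\qquad \delta_{\mathbf u}(\epsilon)\asymp\Theta_\epsilon(B_{\mathbf u}(\epsilon)).$$

*Proof.* Discard the zero coordinates, and write $K=K_{\mathbf u}$ and $Y=Y_{\mathbf u}$. The function
$$\Phi(\mathbf u,\lambda)=K(\lambda)-\lambda\epsilon-\log(1+\lambda)$$
is strictly convex in $\lambda$. It tends to infinity because $Y$ is unbounded above. Let $\lambda\ge0$ be its minimizer. Then $K'(\lambda)-\epsilon\ge1/(1+\lambda)$, with equality if $\lambda>0$.

Tilt every coordinate by $\lambda$, and take all probabilities below under this product law. Set
$$W=\lambda(Y-K'(\lambda))=\sum_i\sqrt{v_i}\,\xi_i,\qquad V=\sum_iv_i,\qquad \theta=\frac\lambda{1+\lambda}.$$
Then $\lambda(Y-\epsilon)=W+\theta$. A change of measure gives
$$\delta_{\mathbf u}=B_{\mathbf u}\,\mathbb E_\lambda G(Y-\epsilon),\qquad G(y)=(1+\lambda)e^{-\lambda y}(1-e^{-y})_+.\tag{7}$$
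We show that $\mathbb E_\lambda G(Y-\epsilon)\asymp(1+V)^{-1/2}$, and then estimate $V$.

**Upper bound.** For $y\ge0$ we have $G(y)\le(1+\lambda y)e^{-\lambda y}\le1$. In particular $\delta_{\mathbf u}\le B_{\mathbf u}$. By Lemma 7(c), the characteristic function $\phi$ of $W$ satisfies
$$|\phi(t)|\le\prod_i(1+cv_it^2)^{-1}\le(1+cVt^2)^{-1}\qquad(|t|\le2\pi).\tag{8}$$
Esseen's inequality [9] states that $\sup_x\Pr[x\le W\le x+1]\le C\int_{-1}^1|\phi|$. By (8), this is at most $C(1+V)^{-1/2}$. Summing the bound on $G$ over unit intervals of $W+\theta$ proves the upper estimate.

**Lower bound for large $V$.** On the event $Y\ge K'(\lambda)$ we have $Y-\epsilon\ge1/(1+\lambda)$. On that event,
$$G(Y-\epsilon)\ge(1-e^{-1})e^{-1-W}.\tag{9}$$

Consider any sequence of instances with $V\to\infty$. Fix $t\ne0$ and put $s_i=t\sqrt{v_i/V}$. Then
$$|\phi(t/\sqrt V)-e^{-t^2/2}|\le\sum_i\big|\mathbb E_\lambda e^{is_i\xi_i}-e^{-s_i^2/2}\big|.$$
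For any $r\in(0,1)$, the terms with $|s_i|\le r$ sum to at most $Crt^2$, by Lemma 7(a). There are at most $t^2/r^2$ other terms. Each has $v_i\ge r^2V/t^2$, so it tends to zero by Lemma 7(d). Thus $\phi(t/\sqrt V)\to e^{-t^2/2}$.

We use the classical Selberg minorant
$$S(x)=\frac{\sin^2\pi x}{\pi^2x^2(1-x^2)}\le\mathbf 1_{[-1,1]}(x).$$
It has integral $1$, and its Fourier transform is supported in $[-2\pi,2\pi]$. Fourier inversion and dominated convergence, justified by (8), give
$$\sqrt V\,\mathbb E_\lambda S(W-1)=\frac1{2\pi}\int\widehat S(t/\sqrt V)\,e^{-it/\sqrt V}\phi(t/\sqrt V)\,dt\longrightarrow\frac1{\sqrt{2\pi}}.$$
The sequence was arbitrary. So there is $V_0\ge1$, depending only on $\beta$, such that $\Pr[0\le W\le2]\ge c/\sqrt V$ whenever $V\ge V_0$. Now apply (9).

**Lower bound for $V\le V_0$.** Let $\bar Y$ be the standardization of $Y$. By independence and Lemma 7(a), $\mathbb E_\lambda\bar Y^4\le C$. Hölder's inequality gives $\mathbb E_\lambda\bar Y_+=\frac12\mathbb E_\lambda|\bar Y|\ge c$. Cauchy–Schwarz then gives $\Pr[\bar Y\ge0]\ge c$.

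By Chebyshev's inequality, $\Pr[W>w_0]\le V_0/w_0^2$. For a large constant $w_0$, the event $\{\bar Y\ge0,\ W\le w_0\}$ therefore has probability at least $c$. Apply (9) again.

**The size of $V$.** Put $N=\lambda K'(\lambda)-K(\lambda)$, so that $N\asymp V$ by Lemma 7(b). Since $\lambda\epsilon=\lambda K'(\lambda)-\theta$,
$$\frac{\min\{1,\epsilon\}}{B_{\mathbf u}}=e^{N-\theta}(1+\lambda)\min\{1,\epsilon\}.$$
The factor $(1+\lambda)\min\{1,\epsilon\}$ is at most $2$ if $\lambda\le1$. If $\lambda\ge1$, it is at most $2\lambda K'(\lambda)\le CV$. It is at least $1$ when $N\ge2$, because $K\ge0$ implies $\lambda\epsilon\ge N-1$. Therefore
$$\log\big(e+\min\{1,\epsilon\}/B_{\mathbf u}\big)\asymp1+V.$$
Together with (7), this proves the proposition. ∎

### B.3 Proof of Theorem 3

By Proposition 8 and the monotonicity of $\Theta_\epsilon$, it suffices to show that a two-level vector maximizes $B_{\mathbf u}$ on $\mathcal S$, with $j=d-1$ when $\beta>2$. This is immediate for $\beta=2$, so assume $\beta\ne2$.

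As an infimum of continuous functions, $B_{\mathbf u}$ is upper semicontinuous. It has a maximizer $\mathbf u$, which is nonzero because $B_{\mathbf 0}=0$. Let $\lambda(\mathbf u)$ minimize $\Phi(\mathbf u,\cdot)$.

**Suppose $\lambda=\lambda(\mathbf u)>0$.** By the implicit function theorem, $\lambda(\cdot)$ is locally smooth in the positive coordinates, and
$$\partial_{u_i}\log B_{\mathbf u}=g_\lambda'(u_i)>0.$$
So $\sum_iu_i=U$, and these derivatives are all equal.

Suppose two coordinates share a value $a$ with $g_\lambda''(a)>0$, and replace them by $a\pm\theta$. The minimizing $\lambda$ is an even function of $\theta$, so its derivative at $0$ vanishes. The second derivative of $\log B_{\mathbf u}$ along this path is then $2g_\lambda''(a)>0$, contradicting maximality. By Lemma 1, $\mathbf u$ is two-level.

Suppose also that $\beta>2$ and some coordinate is zero. Move a small amount $\theta$ to it from a positive coordinate. Let $I\subset(0,\infty)$ be a compact interval with $\lambda$ in its interior. Since $g_\lambda(\theta)$ increases with $\lambda\ge0$, the change in $\Phi$ is at least $g_{\min I}(\theta)-O(\theta)$ throughout $I$. This is positive for small $\theta$, by Lemma 1. By strict convexity and continuity, the minimizer stays in $I$. So $B_{\mathbf u}$ increases, a contradiction. Hence $j=d-1$.

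**Suppose $\lambda(\mathbf u)=0$.** Then $B_{\mathbf u}=1$ and $K_{\mathbf u}'(0)\ge\epsilon+1$. So $\Psi(\lambda)\ge(\epsilon+1)\lambda$ for all $\lambda>0$. Take the two-level maximizers from Theorem 2 along a sequence $\lambda_n\downarrow0$, and let $\mathbf u^\circ$ be a limit point. It is two-level, with $j=d-1$ if $\beta>2$.

For any fixed vector, $K(\lambda)/\lambda$ is nondecreasing. Passing to the limit therefore gives $K_{\mathbf u^\circ}(\lambda)\ge(\epsilon+1)\lambda$ for all $\lambda>0$. Hence $B_{\mathbf u^\circ}=1$. ∎

## C Remaining Privacy Proofs

### C.1 Proof of Corollary 4

Near zero, $\Lambda(t)=O(t^2)$. The exponent $\beta tx^{\langle k\rangle}-|x|^\beta$ has its maximum $k^kt^\beta$ at $x=kt$. So Laplace's method gives
$$\Lambda(t)=k^kt^\beta+(1-\beta/2)\log t+O(1)\qquad(t\to\infty).$$
Thus $1<\kappa<\infty$, and the supremum defining $\kappa$ is attained at some $t_*>0$.

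As $\lambda\to\infty$, we have $\nu_\lambda\sim k^k\lambda^\beta$. Also $g_\lambda((t/\lambda)^\beta)\to\Lambda(t)$ locally uniformly in $t$. This follows from (6) and the identity $\lambda\ell_m=\tau\bar\ell_m+\lambda m^\beta$, with $m=t/\lambda$. Lemma 7(e) controls very small and very large $t$. Therefore
$$\sup_{u>0}g_\lambda(u)/u=(\kappa+o(1))k^k\lambda^\beta.$$

Let $\lambda_\epsilon=(\epsilon/(\beta\kappa k^kU))^\gamma$. Evaluating $\Phi$ at $\lambda_\epsilon$ gives, uniformly in $d$ and $\mathbf u\in\mathcal S$,
$$\log B_{\mathbf u}(\epsilon)\le-(1+o(1))(\kappa U)^{-\gamma}(\epsilon/\beta)^{1+\gamma}.\tag{10}$$

For the reverse bound, take $d=\lfloor U(\lambda_\epsilon/t_*)^\beta\rfloor$ coordinates, each equal to $(t_*/\lambda_\epsilon)^\beta$. The convex functions $x\mapsto\lambda_\epsilon^{-\beta}\Phi(\mathbf u,x\lambda_\epsilon)$ converge pointwise to
$$U\Lambda(xt_*)/t_*^\beta-\beta\kappa k^kUx.$$
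This limit is strictly convex. Its minimum is at $x=1$, by the first-order condition for $t_*$. By convexity the minima converge, so (10) is attained asymptotically.

For $d=1$ and $u_1=U$, define $\lambda_\epsilon$ with $\kappa$ replaced by $1$. By Lemma 7(e), the limit function is now $k^kU(x^\beta-\beta x)$. So (10) holds asymptotically with equality, with $\kappa$ replaced by $1$.

Finally, Proposition 8 shows that $\log\delta_{\mathbf u}\sim\log B_{\mathbf u}$ uniformly as $B_{\mathbf u}\to0$. ∎

### C.2 Proof of Theorem 5

For $\lambda\ge1$, put $t=\lambda\Delta/\sigma^{1/\beta}$. Lemma 7(e) gives
$$\Psi(\lambda)\asymp\begin{cases}\min\{t^2,t^\beta\},&\beta\le2,\\ d^{1-2/\beta}t^2+t^\beta,&\beta>2.\end{cases}\tag{11}$$
The upper bounds follow by summing over coordinates and comparing the $\ell_2$ and $\ell_\beta$ norms. The lower bounds follow from the axis and diagonal shifts.

If $\sigma^{1/\beta}\ge Cs_*$, then (11) gives $T\Psi(2L/\epsilon)\le L$. RDP composition and conversion then give $(\epsilon,e^{-L})$-DP.

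If $\sigma^{1/\beta}\le cs_*$, then (11) gives $T\Psi(\lambda_0)\ge L$ at $\lambda_0=L/(4\epsilon)\ge1$. Repeat a maximizing shift $T$ times. The resulting vector $\mathbf u$, in dimension $Td$, satisfies $K_{\mathbf u}(\lambda_0)\ge L\ge\lambda_0\epsilon+1$ when $\delta_0$ is small.

For $\lambda\ge\lambda_0$, convexity gives $K_{\mathbf u}(\lambda)-\lambda\epsilon\ge\lambda/\lambda_0$, so $e^{\Phi}\ge1/\lambda_0$. For $\lambda\le\lambda_0$, we have $e^\Phi\ge e^{-L/4}/(2\lambda_0)$. Since $\epsilon\ge\sqrt\delta$, it follows that $B_{\mathbf u}(\epsilon)\ge\delta^{3/4}/L$. By Proposition 8,
$$\delta_{\mathbf u}(\epsilon)\ge c\,\delta^{3/4}L^{-3/2},$$
which exceeds $\delta$ once $\delta_0$ is small enough. ∎

### C.3 Proof of Theorem 6

We follow the reduction of Mironov, Talwar and Zhang [16]. Fix the earlier iterates, and condition on which of the common records are sampled. The two laws of the noisy sum are then $Q$ and $Q_q=(1-q)Q+qP$. Here $P$ is a translate of the GG law $Q$ by a vector of $\ell_\beta$ norm at most $\Delta$. The binomial theorem gives
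$$e^{(\alpha-1)D_\alpha(Q_q\|Q)}=\sum_{i=0}^\alpha\binom\alpha i(1-q)^{\alpha-i}q^ie^{K_{\mathbf u}(i-1)},\tag{12}$$
and $K_{\mathbf u}(i-1)\le\Psi(i-1)$ in each term.

Theorem 5 of [16] states that $D_\alpha(Q\|Q_q)\le D_\alpha(Q_q\|Q)$ whenever the differentiable densities $P,Q$ are exchanged by a differentiable involution. Reflection through the midpoint of the two centers is such an involution. Removing the conditioning preserves the bound in both directions, because $(x,y)\mapsto x^\alpha y^{1-\alpha}$ is jointly convex. Adaptive composition proves the RDP guarantee.

For tightness, we claim that $u_*(\lambda)\ge c\lambda^{-\beta}$ for $\lambda\ge1$. Recall that $\nu_\lambda\asymp\lambda^\beta$ in this range.

- If $\beta<2$, put $t=\lambda u_*^{1/\beta}$. The inequality $g_\lambda(u_*)>\nu_\lambda u_*$ and Lemma 7(e) give $Ct^2\ge ct^\beta$. So $t\ge c$.
- If $\beta>2$, then $g_\lambda(u)\le g_\lambda(u_*)+\nu_\lambda u$ for every $u$, since $g_\lambda'<\nu_\lambda$ beyond $u_*$. Taking $u=(t/\lambda)^\beta$ gives $g_\lambda(u_*)\ge ct^2-Ct^\beta$. For a small fixed $t$, the right side is a positive constant. Lemma 7(e) then gives $\lambda u_*^{1/\beta}\ge c$.

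Under either hypothesis of the theorem, Theorem 2 now supplies one shift that is optimal for all of $\lambda=1,\dots,\alpha-1$. It is the diagonal shift for $\beta>2$ and the axis shift for $\beta<2$.

Choose a linear loss whose gradient equals this shift on the differing record and vanishes on every other record. The iterates determine the $T$ independent noisy sums. Each sum attains the bound on (12), so the total divergence equals $R$. ∎
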